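# Online Decentralized Frank-Wolfe without Harm: From arbitrary starting points to a vanishing gap at constant cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online decentralized Frank-Wolfe starts every round from an arbitrary point and is judged by its convergence gap, an averaged measure of stationarity. For non-convex losses, a small gap does not prevent the decisions from being much worse than the starting points. We give an algorithm whose gap vanishes while its cumulative loss, at all times and with certainty, exceeds that of the starting points by at most a prescribed constant. Its gap is optimal up to a universal factor on every network and every compact convex set. Randomization is necessary: choosing among $L$ points per round costs $\Theta(1/L)$ in the gap for smooth non-convex losses, and nothing for convex ones.

## 1 Introduction

A learner in a sensor network often has a reasonable decision at hand before it communicates. This decision may come from a pre-trained model, a physical simulation or its own past data. Collaborative learning should correct the systematic errors of such decisions without making them worse.

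The online decentralized Frank-Wolfe algorithm of Mitra, Thang, Nguyen, Trystram and Youssef [1] has a natural place for them. In every round, each agent picks an arbitrary starting point, takes $L$ Frank-Wolfe steps and plays one of the iterates at random. The guarantee in [1] concerns only the convergence gap, and the convergence of the loss in the experiments is presented as a consequence of it. For non-convex functions, however, the gap does not control the loss. An agent that always plays an interior maximizer has gap zero.

We therefore ask: *can the gap be made to vanish without losing anything against the starting points, and how many iterates does this take?* Offline, a line search ensures that Frank-Wolfe does not increase the loss. Online, the steps are taken before the loss is known.

**Problem setting.** We are given a compact convex set $\mathcal K\subset\mathbb R^d$ of diameter $D>0$ and a connected graph on $n$ agents, of diameter $\Delta$. In round $1\le t\le T$, an adversary who knows all earlier rounds fixes a loss $f_i^t$ and a *starting point* $b_i^t\in\mathcal K$ for each agent $i$. The agent sees $b_i^t$, plays a possibly random $x_i^t\in\mathcal K$, and then gains access to $f_i^t$. The round ends with $r\ge1$ exchanges of messages between neighbors.

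The losses are continuously differentiable, with gradients of norm at most $G$ on $\mathcal K$. The global loss is $F^t=\frac1n\sum_j f_j^t$. The *convergence gap* and the *excess loss* of agent $i$ are

$$
\mathrm{Gap}_i=\max_{o\in\mathcal K}\frac1T\sum_{t=1}^T\langle\nabla F^t(x_i^t),x_i^t-o\rangle,
\qquad
\mathrm{Exc}_i(t)=\sum_{s=1}^t\bigl(F^s(x_i^s)-F^s(b_i^s)\bigr).
$$

The gap is an average, whereas the excess is a total. Given a budget $H>0$, the objective is to minimize the gap subject to an excess of at most $H$.

### 1.1 Our contribution

Let $\tau=\max\{1,\lceil 2\Delta/r\rceil\}$ be the number of rounds in a round trip across the network. We assume $T\ge\tau$. Our main result determines the best gap of algorithms that randomize over at most $L$ points per round. For $\beta$-smooth losses and $0<H\le GD\sqrt{\tau T}$, it is

$$
\Theta\left(\min\left\{GD,\ \ GD\sqrt{\frac{\tau}{T}\log\Bigl(e+\frac{GD\sqrt{\tau T}}{H}\Bigr)}+\frac{\beta D^2}{L}\right\}\right). \tag{1}
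$$

This holds for every graph and every $\mathcal K$, with universal constants. In more detail:

- **Exact gradients (Theorem 1).** The excess stays below $H$ at all times and for every outcome of the random choices. With $L=\infty$, the algorithm takes one Frank-Wolfe step of random length and needs no smoothness.
- **Stochastic gradients (Theorem 2).** The same gap is achievable with expected excess at most $H$. Each agent requests two stochastic gradients per round.
- **Improvement (Theorem 3).** If the starting points have a large gap, their loss can be beaten by the classical Frank-Wolfe descent amount.
- **Lower bounds (Theorems 4 and 5).** Both terms in (1) are necessary. In particular, no deterministic algorithm has both a vanishing gap and a vanishing regret for smooth non-convex losses, even on an interval.

The upper bounds rest on a choice of *increasing* step sizes. With these steps, the expected decrease of the loss at a uniformly random iterate is at least a chosen multiple of the expected gap term there, up to a small error (Lemma 1). The agent then chooses this multiple according to the loss it has saved so far.

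### 1.2 Related Work

**Decentralized online optimization.** Building on [2, 3], the paper [1] states gaps of $O(T^{-1/2})$ with exact gradients and $O(T^{-1/4})$ with stochastic ones. It uses $L=T$ gradient evaluations per agent and round, and gives no bound on the excess. We do not rely on its theorems. For convex losses, nearly optimal regret bounds in terms of the spectral gap are given in [4]. Our network lower bound uses, as does theirs, losses that are constant on blocks and revealed far from the learner. We handle delays by the interleaving device of [5].

**Stationarity and loss.** For one agent, online gradient descent already has gap $O(T^{-1/2})$, because its analysis only uses linearized losses [6]. Related first-order criteria appear in [7, 8, 9]. Gradient equilibrium [10] is another such criterion, proposed for debiasing black-box predictions and shown there to be incomparable with regret. On the side of the loss, average regret $O(T^{-1/2})$ is achievable for non-convex functions with an offline optimization oracle [11]. We know of no earlier algorithm that controls both the gap and the loss for general non-convex functions.

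**Protecting a baseline.** Constant regret against one distinguished expert costs a factor $\sqrt{\log T}$ against the others [12, 13, 14]. For one agent and convex losses, the first term of the sum in (1) is essentially this known trade-off. The $(\mathcal A,\mathcal B)$-Prod algorithm [15] combines a learner with a baseline, which for non-convex losses it does by switching between them at random. Theorem 5 shows that switching between two points cannot achieve both of our objectives.

Algorithm 2 borrows its multiplicative update from [15], and Algorithm 1 uses the wealth idea of coin betting [16]. The case $L=\infty$ of Lemma 1 is an analogue, for a constrained step, of the exponential random scaling identity of Zhang and Cutkosky [17].

**Recalibration.** The closest work in spirit seeks calibrated forecasts that lose little against given forecasts [18, 19, 20]. The optimal result of Hu, Tian and Yang [20] has calibration error $O(T^{-1/3})$ and expected total excess $O(T^{1/3})$. It also weights two objectives asymmetrically. These results concern probability forecasts under proper losses and a different error measure. They neither imply ours nor follow from them.

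## 2 Conditional Gradient based Algorithm

We first define the step sizes, which both algorithms share. We then treat exact and stochastic gradients in turn.

### 2.1 Preliminaries and Notations

Norms are Euclidean. A function is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz. It is *$\beta$-weakly convex* if

$$
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle-\tfrac\beta2\|y-x\|^2\qquad\text{for all }x,y\in\mathcal K .
$$

A $\beta$-smooth function is $\beta$-weakly convex, and a convex function is $0$-weakly convex. We allow $L\in\{1,2,\dots\}\cup\{\infty\}$. **When $L=\infty$, weak convexity is not required and $\beta/L$ is read as $0$.** We write

$$
\Lambda=\log\Bigl(e+\frac{GD\sqrt{\tau T}}H\Bigr),\qquad
\alpha=\sqrt{\frac{\tau\Lambda}T},\qquad
h=\frac H{\tau GD},\qquad
\varepsilon=\frac{\beta D}{4GL},\qquad
N=\Bigl\lceil\frac T\tau\Bigr\rceil .
$$

An algorithm is *$L$-point* if each decision $x_i^t$ lies in a set of at most $L$ points that is determined by the earlier losses and decisions and by the starting points up to round $t$. Deterministic algorithms are $1$-point. The value $L=\infty$ imposes no restriction.

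An *oracle* is a deterministic algorithm for online linear optimization over $\mathcal K$. It has regret $\mathcal R^N$ if, on every sequence of at most $N$ cost vectors $g_k$ of norm at most $G$, its outputs $v_k$ satisfy

$$\max_{o\in\mathcal K}\sum_k\langle g_k,v_k-o\rangle\le N\mathcal R^N.$$

Online gradient descent has $\mathcal R^N=GD/\sqrt N\le GD\alpha$ [6, 21]. A projection-free oracle with the same order of regret is follow-the-regularized-leader, with each quadratic subproblem solved by $N$ Frank-Wolfe iterations [21, 22].

**Step sizes.** Fix $\theta>0$ and a finite $L$. From a starting point $b$, take $L$ Frank-Wolfe steps toward the same point $v$, with

$$
\eta_\ell=\frac{\theta}{\theta+L-\ell+1},\qquad 1\le\ell\le L .
$$

The iterates are $v+u_\ell(b-v)$, where $u_0=1$ and $u_\ell=(1-\eta_\ell)u_{\ell-1}$. Let $\mathcal U(\theta)=\{u_0,\dots,u_L\}$, and let $\mu(\theta)$ be the uniform distribution on $\{u_1,\dots,u_L\}$.

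For $L=\infty$, let $\mathcal U(\theta)=[0,1]$, and let $\mu(\theta)$ be the law of $U^\theta$ with $U$ uniform on $[0,1]$.

### 2.2 An Algorithm with Exact Gradients

Each agent runs $\tau$ copies of one procedure in rotation, so that a copy receives its feedback before it is used again. A copy holds an oracle and a wealth $w$. The wealth is its share of the budget plus the loss it has saved, in units of $GD$.

A poor copy stays near the starting point, and a rich one moves almost all the way to the output of the oracle. The steps are stopped before they put more than half of the wealth at risk. We omit the index $i$ from the description.

> **Algorithm 1: Online decentralized algorithm with a loss budget (agent $i$)**
>
> **Input:** $\mathcal K$, $T$, $H$, $L$, and $\tau$ oracles indexed modulo $\tau$.
>
> 1. Set $w^1=\dots=w^\tau=h$. For $t=1,\dots,T$, perform Steps 2–6.
> 2. Receive $b^t$, and let $v^t$ be the output of oracle $t\bmod\tau$.
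> 3. Set $\theta^t=e^{\alpha w^t}-1$ and $\kappa^t=\min\{s\in\mathcal U(\theta^t):s\ge1-w^t/2\}$.
> 4. Draw $u^t\sim\mu(\theta^t)$ and play $x^t=v^t+\max\{u^t,\kappa^t\}\,(b^t-v^t)$.
> 5. Send $(t,x^t,b^t)$ down a breadth-first tree rooted at $i$. On the way back, the agents add up $f_j^t(x^t)-f_j^t(b^t)$ and $\nabla f_j^t(x^t)$.
> 6. When the sums arrive, set $w^{t+\tau}=w^t-\dfrac{F^t(x^t)-F^t(b^t)}{GD}$ and feed $\nabla F^t(x^t)$ to oracle $t\bmod\tau$.

Step 5 takes at most $2\Delta$ exchanges, so Step 6 is completed before round $t+\tau$. Each round generates $n$ gradient evaluations per agent and $O(n)$ vectors per edge. The algorithm is $L$-point. The following theorem is proved in Appendix A.

**Theorem 1.** *Assume that the functions $F^t$ are $\beta$-weakly convex. For every agent $i$, Algorithm 1 guarantees $\mathrm{Exc}_i(t)\le H$ for all $t\le T$ and all outcomes of its random choices, and*

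$$
\mathbb E[\mathrm{Gap}_i]\le13\,GD\alpha+\frac{\beta D^2}{4L}+2\mathcal R^N .
$$

*With online gradient descent as oracle, the right-hand side is at most $15\,GD\alpha+\beta D^2/(4L)$.*

For example, take this oracle and $L=\infty$. The budget $H=GD$, which a single bad round could exhaust, gives a gap of $O(GD\sqrt{\tau\log(eT)/T})$. The budget $H=GD\sqrt{\tau T}$ removes the logarithm.

### 2.3 An Algorithm with Stochastic Gradients

Suppose now that the agents obtain only gradient estimates $\widetilde\nabla f_j^t$, and no loss values. The wealth is then unknown, so we update $\theta$ directly. A gradient at a random point between $b^t$ and $x^t$ gives an estimate of the change in loss. It suffices to query one random agent, and no variance reduction is needed.

> **Algorithm 2: Stochastic online decentralized algorithm with a loss budget (agent $i$)**
>
> **Input:** as in Algorithm 1. If $\alpha>1/4$ or $\varepsilon>1$, always play $b^t$.
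>
> 1. Set $\theta^1=\dots=\theta^\tau=e^{\alpha h}-1$. For $t=1,\dots,T$, perform Steps 2–5.
> 2. Receive $b^t$, and let $v^t$ be the output of oracle $t\bmod\tau$.
> 3. Draw $u^t\sim\mu(\theta^t)$ and play $x^t=v^t+u^t(b^t-v^t)$.
> 4. Independently draw a uniform agent $j$ and a uniform point $z^t$ of the segment $[b^t,x^t]$. Along a shortest path, request $\widetilde g^t=\widetilde\nabla f_j^t(x^t)$ and $\widetilde d^t=\widetilde\nabla f_j^t(z^t)$.
> 5. When they arrive, feed $\widetilde g^t$ to oracle $t\bmod\tau$ and set
> $$\rho^t=\frac{\langle\widetilde g^t,x^t-v^t\rangle-\langle\widetilde d^t,x^t-b^t\rangle}{GD}-\varepsilon,\qquad\theta^{t+\tau}=\theta^t(1+\alpha\rho^t).$$

We regard the estimates requested in round $t$ as drawn in round $t$, although they arrive later. The following theorem is proved in Appendix B.

**Theorem 2.** *Assume that*

1. *the functions $F^t$ are $\beta$-weakly convex;*
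2. *each gradient estimate is unbiased given its query and everything drawn before it;*
3. *each gradient estimate has norm at most $G$.*

*Then, for every agent $i$, Algorithm 2 guarantees $\mathbb E[\mathrm{Exc}_i(t)]\le H$ for all $t\le T$, and*

$$
\mathbb E[\mathrm{Gap}_i]\le6\,GD\alpha+\frac{\beta D^2}{4L}+2\mathcal R^N .
$$

If the noise has norm at most $\sigma$, as assumed in the appendix of [1], the third condition holds with $G+\sigma$ in place of $G$.

## 3 Consequences and Lower Bounds

### 3.1 Performance in Loss

The starting points may be the decisions of any other online algorithm. Every bound on the cumulative loss of that algorithm then passes to Algorithm 1, up to the additive constant $H$. For example, take one agent, oblivious losses, the algorithm of [11], $L=\infty$ and $H=GD\sqrt T$. In fixed dimension, the expected average regret and the expected gap are then both $O(T^{-1/2})$.

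One can also improve on the starting points. Let

$$
\Gamma_i=\max\Bigl\{0,\ \max_{o\in\mathcal K}\frac1T\sum_{t=1}^T\langle\nabla F^t(b_i^t),b_i^t-o\rangle\Bigr\}
$$

be the positive part of their gap. Offline, a Frank-Wolfe step from a point of gap $\Gamma$ saves at least $\min\{\Gamma/2,\Gamma^2/(2\beta D^2)\}$ [23]. Using Algorithm 1 twice achieves the same saving online, without knowledge of $\Gamma_i$ (Appendix C).

**Theorem 3.** *Assume exact values and gradients, $\beta$-smooth losses with $\beta>0$, and $H\le GD\sqrt{\tau T}$. There is an $L$-point algorithm for which every agent has $\mathbb E[\mathrm{Gap}_i]\le30\,GD\alpha+\beta D^2/(4L)$ and, for all outcomes,*

$$
\max_{t\le T}\mathrm{Exc}_i(t)\le H,\qquad
\frac{\mathrm{Exc}_i(T)}T\le-\min\Bigl\{\frac{\Gamma_i}2,\frac{\Gamma_i^2}{2\beta D^2}\Bigr\}+63\,GD\alpha .
$$

### 3.2 Effect of Network Topology

The lower bounds allow messages of any size and full knowledge of the revealed losses. They use one fixed starting point, common to all agents and rounds. Both are proved in Appendix D.

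**Theorem 4.** *For every connected graph and every $\mathcal K$, there are an agent $i$ and a starting point with the following property. If an algorithm has $\mathbb E[\mathrm{Exc}_i(T)]\le H$ on every fixed sequence of affine losses, then on one such sequence*

$$
\mathbb E[\mathrm{Gap}_i]\ge\frac{GD}{136}\min\{1,\alpha\}.
$$

Thus, when messages can be relayed, the topology matters only through the diameter. In particular, a line and a cycle on the same number of agents have the same optimal gap up to a constant factor.

### 3.3 Effect of Randomization

For convex losses, Theorem 1 applies with $\beta=0$ and $L=1$, so a deterministic algorithm is optimal. This fails without convexity.

**Theorem 5.** *Let $L$ be finite. For every $\mathcal K$, every $L$-point algorithm and every agent $i$, there is an adversary that uses a fixed starting point, gives all agents the same $\beta$-smooth loss in each round, and forces for all outcomes*

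$$
\mathrm{Gap}_i+\frac2T\,\mathrm{Exc}_i(T)\ge\min\Bigl\{\frac{\beta D^2}{28L},\frac{GD}{16}\Bigr\}.
$$

Since the starting point is fixed, the inequality remains true with the total regret in place of the excess. Making both the gap and the average regret $O(T^{-1/2})$ therefore requires $L=\Omega(\sqrt T)$ points per round. By Theorem 1, that many points suffice to obtain this gap at an excess of $O(\sqrt T)$ over any starting points.

**Corollary 1.** *Let $0<H\le GD\sqrt{\tau T}$, and consider $\beta$-smooth losses with exact feedback. Among $L$-point algorithms with excess at most $H$, the smallest worst-case value of $\max_i\mathbb E[\mathrm{Gap}_i]$ is given by (1). This holds whether the excess is constrained at all times and for all outcomes, or only at time $T$ and in expectation.*

## 4 Concluding remarks

A vanishing convergence gap can be added to any sequence of decisions at a constant total cost in loss, even for non-convex losses spread over a network. The only price of non-convexity is randomization, and (1) quantifies it.

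Our algorithms relay messages and assume that $T$, $G$, $D$ and the graph are known. For finite $L$, Algorithm 2 also uses $\beta$, as does the algorithm of Theorem 3 for every $L$. We have not determined the optimal gap when each edge carries only a bounded number of vectors per round. Congestion may then matter, because agents with different starting points need gradients at different places.

# Supplementary File

In Appendices A–C we fix an agent and omit its index. We write $\mathbb E_t$ for the expectation given all earlier rounds and the losses and starting points of round $t$. This conditioning determines $v^t$, $\theta^t$ and, in Algorithm 1, $w^t$. Put

$$
a^t=\frac{\langle\nabla F^t(x^t),x^t-v^t\rangle}{GD},\qquad c^t=\frac{F^t(x^t)-F^t(b^t)}{GD}.
$$

Then $|a^t|\le1$ and

$$
\mathrm{Gap}=\frac{GD}T\sum_{t=1}^Ta^t+\max_{o\in\mathcal K}\frac1T\sum_{t=1}^T\langle\nabla F^t(x^t),v^t-o\rangle. \tag{2}
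$$

We use the potential $\psi(w)=\log(1-e^{-\alpha w})$, which is negative for $w>0$. Since $\alpha\ge\sqrt{\tau/T}$,

$$
-\psi(h)=\log\Bigl(1+\frac1{e^{\alpha h}-1}\Bigr)\le\log\Bigl(1+\frac1{\alpha h}\Bigr)\le\Lambda=\frac{\alpha^2T}{\tau}. \tag{3}
$$

## A Proof of Theorem 1

**Lemma 1.** *Let $F$ be continuously differentiable and $\beta$-weakly convex. Let $b,v\in\mathcal K$, $\theta>0$ and $\kappa\in\mathcal U(\theta)$. Draw $u\sim\mu(\theta)$ and put $x=v+\max\{u,\kappa\}(b-v)$. Then*

$$
\mathbb E[F(b)-F(x)]\ge\theta\Bigl(\mathbb E\bigl[\mathbf 1_{u\ge\kappa}\langle\nabla F(x),x-v\rangle\bigr]-\frac{\beta D^2}{4L}\Bigr).
$$

*For $L=\infty$, equality holds for every continuously differentiable $F$.*

*Proof.* Let $\phi(s)=F(v+s(b-v))$. When $u\ge\kappa$, the inner product in the statement equals $u\phi'(u)$.

If $L=\infty$, then $\Pr(u\le s)=s^{1/\theta}$, and $u$ has density $s^{1/\theta-1}/\theta$. By Fubini's theorem,

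$$
\mathbb E\bigl[\phi(1)-\phi(\max\{u,\kappa\})\bigr]=\int_\kappa^1\phi'(s)\,s^{1/\theta}\,ds=\theta\,\mathbb E\bigl[\mathbf 1_{u\ge\kappa}\,u\phi'(u)\bigr].
$$

If $L$ is finite, write $\kappa=u_k$ and $\delta_\ell=u_{\ell-1}-u_\ell$. The definition of $\eta_\ell$ gives

$$(L-\ell+1)\,\delta_\ell=\theta u_\ell.$$

For $\ell\le k$, step $\ell$ is taken on the way to $x$ with probability $(L-\ell+1)/L$. Later steps are never taken. Weak convexity at the $\ell$-th iterate yields

$$
\begin{aligned}
\mathbb E[F(b)-F(x)]&=\sum_{\ell=1}^k\frac{L-\ell+1}L\bigl(\phi(u_{\ell-1})-\phi(u_\ell)\bigr)\\
&\ge\sum_{\ell=1}^k\frac{L-\ell+1}L\Bigl(\phi'(u_\ell)\delta_\ell-\frac{\beta D^2}2\delta_\ell^2\Bigr)\\
&=\frac\theta L\sum_{\ell=1}^ku_\ell\phi'(u_\ell)-\frac{\theta\beta D^2}{2L}\sum_{\ell=1}^ku_\ell\delta_\ell .
\end{aligned}
$$

The last sum is at most $\int_0^1s\,ds=1/2$. ∎

**Lemma 2.** *If $w>0$, $\theta=e^{\alpha w}-1$ and $u\sim\mu(\theta)$, then $\mathbb E(1-u)^2\le4\alpha^2w^2$.*

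*Proof.* We first show that $\mathbb E(1-u)^2\le2\theta^2$. For $L=\infty$, this follows from $1-U^\theta\le\theta\log(1/U)$ and $\mathbb E\log^2(1/U)=2$.

For finite $L$, we have $1-u_\ell\le\sum_{j\le\ell}\eta_j\le\theta\sum_{k=L-\ell+1}^L1/k$. When $\ell$ is uniform, two indices $k,k'$ both occur in the last sum with probability $\min\{k,k'\}/L$. Hence

$$
\mathbb E(1-u)^2\le\frac{\theta^2}L\sum_{k,k'=1}^L\frac1{\max\{k,k'\}}=\frac{\theta^2}L\sum_{k=1}^L\frac{2k-1}k\le2\theta^2 .
$$

If $\alpha w\le1/2$, then $\theta\le2(\sqrt e-1)\alpha w\le\sqrt2\,\alpha w$, which gives the claim. Otherwise $(1-u)^2\le1\le4\alpha^2w^2$. ∎

**Lemma 3.** *In Algorithm 1, every $w^t$ is positive, and*

$$
\mathbb E_t[\psi(w^{t+\tau})]-\psi(w^t)\ge\alpha\,(\mathbb E_t[a^t]-\varepsilon)-12\alpha^2 .
$$

*Proof.* We omit the superscript $t$ and assume inductively that $w>0$. By the Lipschitz property and the choice of $\kappa$,

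$$
|c|\le1-\max\{u,\kappa\}\le\min\{1-u,\ w/2\}. \tag{4}
$$

The new wealth $w-c$ is therefore at least $w/2>0$.

We have $\psi'(w)=\alpha/\theta$ and, for all $y>0$,

$$\psi''(y)=-\frac{\alpha^2}{4\sinh^2(\alpha y/2)}\ge-\frac1{y^2}.$$

Taylor's formula on $[w/2,\infty)$ gives

$$
\psi(w-c)-\psi(w)\ge-\frac\alpha\theta\,c-\frac{2c^2}{w^2}. \tag{5}
$$

By (4) and Lemma 2, $\mathbb E_t[2c^2/w^2]\le8\alpha^2$.

Since $u\in\mathcal U(\theta)$, the event $u<\kappa$ implies $1-u>w/2$. Lemma 2 gives $\mathbb E_t[1-u]\le2\alpha w$, so by Markov's inequality this event has probability at most $4\alpha$. Lemma 1 and $|a|\le1$ now give

$$-\mathbb E_t[c]/\theta\ge\mathbb E_t[a]-4\alpha-\varepsilon.$$

Substituting both bounds in the expectation of (5) proves the lemma. ∎

*Proof of Theorem 1.* The wealth update telescopes. For every $t$ and every outcome,

$$
\mathrm{Exc}(t)=GD\sum_{s=1}^t(w^s-w^{s+\tau})=GD\Bigl(\tau h-\sum_{s=t+1}^{t+\tau}w^s\Bigr)\le H .
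$$

All wealths are at least $2^{-T}h$, so their potentials are bounded. Sum Lemma 3 over $t$, and use $\psi<0$ and (3):

$$
\alpha\sum_{t=1}^T(\mathbb E[a^t]-\varepsilon)\le-\tau\psi(h)+12\alpha^2T\le13\alpha^2T .
$$

The first term of (2) thus has expectation at most $13\,GD\alpha+\beta D^2/(4L)$. Each of the $\tau$ oracles is used at most $N$ times, so the second term is at most $\tau N\mathcal R^N/T\le2\mathcal R^N$. ∎

The proof uses $D$ only as an upper bound on the diameter of $\mathcal K$.

## B Proof of Theorem 2

If $\alpha>1/4$ or $\varepsilon>1$, the excess is zero and the claimed bound exceeds the trivial bound $\mathrm{Gap}\le GD$. We therefore assume $\alpha\le1/4$ and $\varepsilon\le1$. Since $\|x^t-v^t\|+\|x^t-b^t\|\le D$, we have $|\rho^t|\le2$ and $|\alpha\rho^t|\le1/2$. In particular, every $\theta^t$ is positive.

**Lemma 4.** *Let $\chi(\theta)=\log\frac\theta{1+\theta}$. In Algorithm 2,*

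$$
\alpha\,\mathbb E_t[c^t]\le\log(1+\theta^t)-\mathbb E_t\log(1+\theta^{t+\tau}), \tag{6}
$$

$$
\alpha\,(\mathbb E_t[a^t]-\varepsilon)\le\mathbb E_t[\chi(\theta^{t+\tau})]-\chi(\theta^t)+4\alpha^2. \tag{7}
$$

*Proof.* Averaging $\langle\widetilde d^t,x^t-b^t\rangle$ over the noise, the agent $j$ and the point $z^t$ gives $F^t(x^t)-F^t(b^t)$. Hence

$$\mathbb E_t[\rho^t]=\mathbb E_t[a^t-c^t]-\varepsilon.$$

Lemma 1 with $\kappa=\min\mathcal U(\theta^t)$ gives $\mathbb E_t[c^t]+\theta^t(\mathbb E_t[a^t]-\varepsilon)\le0$. Equivalently, $(1+\theta^t)\mathbb E_t[c^t]+\theta^t\mathbb E_t[\rho^t]\le0$. Using $\log(1+y)\le y$, we obtain

$$
\alpha\,\mathbb E_t[c^t]\le-\mathbb E_t\frac{\alpha\theta^t\rho^t}{1+\theta^t}\le-\mathbb E_t\log\frac{1+\theta^{t+\tau}}{1+\theta^t},
$$

which is (6).

For $|y|\le1/2$ we have $y\le\log(1+y)+y^2$. Thus $\alpha\rho^t\le\log(\theta^{t+\tau}/\theta^t)+4\alpha^2$. Adding the conditional expectation of this inequality to (6) gives (7). ∎

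*Proof of Theorem 2.* Summing (6) up to time $t$ gives

$$\alpha\sum_{s\le t}\mathbb E[c^s]\le\tau\log(1+\theta^1)=\tau\alpha h,$$

that is, $\mathbb E[\mathrm{Exc}(t)]\le H$.

Next, $\chi<0$ and $\chi(\theta^1)=\psi(h)$. Summing (7) and using (3) gives $\frac1T\sum_t\mathbb E[a^t]\le\varepsilon+5\alpha$.

It remains to bound the second term of (2). The vectors $\xi^t=\nabla F^t(x^t)-\widetilde g^t$ are martingale differences with $\mathbb E\|\xi^t\|^2\le G^2$. Fix $o_0\in\mathcal K$. For every $o\in\mathcal K$,

$$
\sum_t\langle\nabla F^t(x^t),v^t-o\rangle\le\sum_t\langle\widetilde g^t,v^t-o\rangle+\sum_t\langle\xi^t,v^t-o_0\rangle+D\Bigl\|\sum_t\xi^t\Bigr\| .
$$

The first sum on the right is at most $2T\mathcal R^N$, uniformly in $o$. The second has mean zero. The last term has mean at most $GD\sqrt T\le GD\alpha T$. The theorem follows from (2). ∎

## C Proof of Theorem 3

We first improve the starting points by a deterministic step, and then run Algorithm 1 from the improved points.

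*Direction of the step.* Run $\tau$ additional copies of online gradient descent in rotation, with cost vectors $\nabla F^t(b^t)$ collected as in Step 5 of Algorithm 1. Let $p^t$ be their outputs, and put $q^t=\langle\nabla F^t(b^t),b^t-p^t\rangle$. If $\Gamma>0$, their regret bound gives

$$
\frac1T\sum_tq^t\ge\Gamma-2GD\alpha. \tag{8}
$$

*Length of the step.* Let $\bar s=\min\{1,G/(\beta D)\}$, and define on $[0,\bar s]$

$$Q^t(s)=-q^ts+\tfrac12\beta D^2s^2.$$

These functions are convex and $2GD$-Lipschitz, and they vanish at $0$. The agent knows $Q^t$ before round $t+\tau$.

Apply Algorithm 1 to the $Q^t$ with $L=1$, starting point $0$, budget $H/2$, diameter bound $1$ and gradient descent oracles. Call its decisions $s^t$. This run is deterministic, so the conclusions of Theorem 1 hold for every sequence $(q^t)$. Its parameter $\Lambda$ is at most $\Lambda+\log4\le4\Lambda$, so its parameter $\alpha$ is at most $2\alpha$. For convex functions the gap bounds the average regret. Hence, for all $t\le T$ and $s\in[0,\bar s]$,

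$$
\sum_{k\le t}Q^k(s^k)\le\frac H2,\qquad\frac1T\sum_{k\le T}\bigl(Q^k(s^k)-Q^k(s)\bigr)\le60\,GD\alpha. \tag{9}
$$

Take $s=\min\{1,\Gamma/(\beta D^2)\}$, which is at most $\bar s$ because $\Gamma\le GD$. Then (8) and (9) give

$$
\frac1T\sum_tQ^t(s^t)\le-\frac{s\Gamma}2+62\,GD\alpha. \tag{10}
$$

If $\Gamma=0$, then $s=0$ and (10) follows from (9) alone.

*Final decisions.* Put $\hat b^t=b^t+s^t(p^t-b^t)\in\mathcal K$. By smoothness, $F^t(\hat b^t)-F^t(b^t)\le Q^t(s^t)$. Run Algorithm 1 on the true losses with starting points $\hat b^t$, budget $H/2$ and gradient descent oracles. Its parameter $\alpha$ is again at most $2\alpha$. Theorem 1 gives the stated bound on the gap, together with

$$\mathrm{Exc}(t)\le\frac H2+\sum_{k\le t}Q^k(s^k).$$

The two bounds on the excess follow from (9), (10) and $H/T\le GD\alpha$. The points $\hat b^t$ are determined by the history and $b^t$, so the algorithm is $L$-point. ∎

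## D Proofs of the Lower Bounds

Choose $e_0,e_1\in\mathcal K$ at distance $D$, and put

$$\pi(x)=\frac{\langle x-e_0,e_1-e_0\rangle}{D^2}.$$

Then $\pi(e_0)=0$, $\pi(e_1)=1$ and $\|\nabla\pi\|=1/D$. For $x\in\mathcal K$, the Cauchy-Schwarz inequality bounds both $\pi(x)$ and $1-\pi(x)=\langle e_1-x,e_1-e_0\rangle/D^2$ by $1$. Thus $\pi(\mathcal K)=[0,1]$.

### Proof of Theorem 4

*Construction.* Take two agents at distance $\Delta$. Every agent is at distance at least $\Delta/2$ from one of them. Hence one of the two, called $i$, is at distance at least $\Delta/2$ from every member of a set $J$ with $|J|\ge n/2$.

Let $m=\max\{1,\lceil\Delta/(2r)\rceil\}$ and $M=\lfloor T/m\rfloor$. Since $\tau/4\le m\le\tau\le T$,

$$
mM\ge T/2,\qquad m\sqrt M\ge\sqrt{\tau T/8}. \tag{11}
$$

All starting points equal $e_0$. Divide the first $mM$ rounds into $M$ blocks of length $m$, and fix $\sigma\in\{-1,1\}^M$. In block $k$, the agents of $J$ receive the loss $-\sigma_kGD\,\pi(x)$. All other losses are zero.

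Let $Y_k$ be the average of $\mathbb E[\pi(x_i^t)]$ over block $k$, the expectation being over the algorithm. Then $Y_k$ depends only on $\sigma_1,\dots,\sigma_{k-1}$. This is immediate if $m=1$. Otherwise, only $(m-1)r<\Delta/2$ exchanges take place within a block before its last decision.

Put $S=\sum_k\sigma_k$, $Z=\sum_k\sigma_kY_k$ and $C=mGD|J|/n\ge mGD/2$. For each $\sigma$,

$$
\mathbb E[\mathrm{Exc}_i(T)]=-CZ,\qquad\mathbb E[\mathrm{Gap}_i]=\frac CT\,(S_+-Z),
$$

where $S_+=\max\{S,0\}$. By assumption, $Z+H/C\ge0$ for all $\sigma$. We bound $R=\max_\sigma(S_+-Z)$ from below.

*Uniform signs.* From now on, expectations are over uniform $\sigma$. Then $\mathbb EZ=0$, $\mathbb ES^2=M$ and $\mathbb ES^4\le3M^2$. Hölder's inequality gives $\mathbb E|S|\ge\sqrt{M/3}$. Hence $R\ge\mathbb ES_+\ge\sqrt M/4$, and

$$y:=R+4\sqrt M\le17R.$$

*Change of measure.* Suppose that $y\le M$, and let $\mathcal E=\{S\ge y-2\sqrt M\}$. Under independent signs of mean $y/M$, this event has probability at least $3/4$ by Chebyshev's inequality. The likelihood ratio of these signs to uniform ones has second moment $(1+y^2/M^2)^M\le e^{y^2/M}$. By the Cauchy-Schwarz inequality, the uniform probability of $\mathcal E$ is at least $\frac9{16}e^{-y^2/M}$.

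On $\mathcal E$ we have $Z\ge S-R\ge2\sqrt M$. Since $Z+H/C$ is nonnegative,

$$
H/C=\mathbb E[Z+H/C]\ge\sqrt M\,e^{-y^2/M}.
$$

By (11), this implies $GD\sqrt{\tau T}/H\le6e^{y^2/M}$. As $y^2/M\ge16$, we get $\Lambda\le\log7+y^2/M\le2y^2/M$.

Whether or not $y\le M$, we have shown that $y\ge\min\{M,\sqrt{M\Lambda/2}\}$. Using (11) once more, some $\sigma$ gives an expected gap of

$$
\frac{CR}T\ge\frac{GD}{34\,T}\min\bigl\{mM,\ m\sqrt{M\Lambda/2}\bigr\}\ge\frac{GD}{34}\min\Bigl\{\frac12,\frac\alpha4\Bigr\}\ge\frac{GD}{136}\min\{1,\alpha\}.\qquad∎
$$

### Proof of Theorem 5

For $L=\infty$ and $\theta=1/2$, Lemma 1 says that $s\phi'(s)+2\phi(s)$ has mean $2\phi(1)$ under the density $2s$. We show that no distribution on $L$ points can reproduce this identity accurately. As in classical lower bounds for quadrature, we use an integrand that vanishes at all the nodes.

**Lemma 5.** *Let $A_0\subset[0,1]$ have at most $L$ elements, and let $\lambda\ge0$. There is a function $\phi\in C^1[0,1]$ such that $|\phi'|\le\lambda/L$, $\phi'$ is $(7\lambda/4)$-Lipschitz, and*

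$$
s\phi'(s)+2\bigl(\phi(s)-\phi(1)\bigr)\ge\frac\lambda{16L}\qquad\text{for all }s\in A_0 .
$$

*Proof.* Let $A=A_0\cup\{0,1/L,\dots,(L-1)/L\}$, so that $|A|\le2L$. Define

$$
\omega(s)=\min_{a\in A}|s^2-a^2|,\qquad\phi(s)=-\frac\lambda2\int_0^1z\,\omega(zs)\,dz .
$$

Then $s^2\phi(s)=-\frac\lambda2\int_0^sz\,\omega(z)\,dz$. Differentiating gives, for $s>0$,

$$
s\phi'(s)+2\phi(s)=-\frac\lambda2\,\omega(s). \tag{12}
$$

*Smoothness.* The function $\omega$ is continuous and piecewise smooth, with $|\omega'(s)|\le2s$. Differentiating under the integral gives $|\phi'(s)|\le\lambda s/4$. By (12), $\phi'$ is locally Lipschitz on $(0,1]$. Hence $\phi\in C^1[0,1]$, and (12) also holds at $0$. Differentiating (12) gives $s\phi''=-3\phi'-\lambda\omega'/2$ almost everywhere. Thus $|\phi''|\le3\lambda/4+\lambda=7\lambda/4$.

*Lipschitz bound.* For every $s\in[0,1]$, the interval $[s-1/L,s]$ meets $A$, so $\omega(s)\le2s/L$. Both $\lambda\omega(s)/2$ and $-2\phi(s)$ therefore lie in $[0,\lambda s/L]$. By (12), $s\phi'(s)$ is their difference. Hence $|\phi'|\le\lambda/L$.

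*Value at the nodes.* For $s\in A_0$ we have $\omega(s)=0$. By (12), the expression in the lemma equals

$$
-2\phi(1)=\frac\lambda2\int_0^1\min_{a\in A}|y-a^2|\,dy .
$$

The integrand exceeds $\delta$ on a set of measure at least $1-4L\delta$. The integral is therefore at least $\int_0^{1/(4L)}(1-4L\delta)\,d\delta=1/(8L)$. ∎

*Proof of Theorem 5.* All starting points equal $e_1$. In round $t$, the adversary computes the set of at most $L$ possible decisions of agent $i$, and lets $A_0$ be its image under $\pi$. It applies Lemma 5 with

$$\lambda=\min\{4\beta D^2/7,\ GDL\},$$

extends $\phi$ affinely outside $[0,1]$, and gives every agent the loss $\phi\circ\pi$. This loss is $\beta$-smooth, and its gradient has norm at most $G$.

We have $\langle\nabla F^t(x),x-e_0\rangle=\pi(x)\phi'(\pi(x))$. Whichever point is played,

$$
\langle\nabla F^t(x_i^t),x_i^t-e_0\rangle+2\bigl(F^t(x_i^t)-F^t(e_1)\bigr)\ge\frac\lambda{16L}=\min\Bigl\{\frac{\beta D^2}{28L},\frac{GD}{16}\Bigr\}.
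$$

Averaging over $t$ proves the theorem. ∎

### Proof of Corollary 1

Theorem 1 and the trivial bound $\mathrm{Gap}_i\le GD$ give the upper bound under the stronger constraint on the excess.

For the lower bound, let $V$ be the worst-case value of an $L$-point algorithm that satisfies the weaker constraint. Theorem 4 gives

$$136\,V\ge GD\min\{1,\alpha\}\ge GD\sqrt{\tau/T}\ge H/T.$$

If $L$ is finite, Theorem 5 then gives

$$
273\,V\ge V+\frac{2H}T\ge\min\Bigl\{\frac{\beta D^2}{28L},\frac{GD}{16}\Bigr\}.
$$

Together, these inequalities give $V=\Omega\bigl(\min\{GD,\ GD\alpha+\beta D^2/L\}\bigr)$, which is (1). ∎
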